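\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dZ}[1]{\|#1\|_{\mathbb{T}}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Flux}{Flux}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\Large\bfseries Sharp memorization capacity of deep ReLU neural networks\\ on Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many high-dimensional samples a ReLU network of width \(W\) and fixed depth \(L\ge2\) can memorize, including the leading constant. For Gaussian inputs in \(\R^d\) and \(C\) possible labels, there is a sharp threshold at
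\[
N=\Bigl(L-\frac23\Bigr)\frac{Wd\log W}{\log C}
\]
as \(W\to\infty\) with \(W=o(d)\). Below it every labeling can be memorized, and above it almost none can. The weights are arbitrary real numbers. The constant is strictly smaller than the value \(L\) given by counting sign patterns. Its optimality follows from a new anisotropic bound on the Gaussian surface area of sets cut out by linear combinations of ReLU neurons.
\end{abstract}

\section{Introduction}

The memorization capacity of a network architecture is the number of samples to which it can assign arbitrary labels. For a single threshold neuron with \(d\) inputs and random labels, it is \((2+o(1))d\) \cite{Cover,Gardner}. We seek an equally precise answer for ReLU networks of width \(W\) with \(L\) hidden layers.

One line of work considers \(N\) points of the unit ball at mutual distance at least \(\delta\), with labels in a set of size \(C\). Deep networks memorize such data with far fewer than \(N\) parameters \cite{Park,Vardi}, although this fails when \(\delta\) is exponentially small \cite{Siegel}. Yang and Yang \cite{YY} constructed memorizing networks with \(W^2L^2\log W\lesssim N(\log\delta^{-1}+\log C)\). They also proved lower bounds that match up to logarithmic factors when \(\delta^{-1}\) and \(C\) are polynomial in \(N\). These constructions first project the data onto a line, so they do not exploit the \(Wd\) weights of the first layer. When \(d\) is much larger than \(W\), these are almost all the weights.

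A second line of work concerns generic or random points in high dimension. Here one can memorize a number of samples proportional to the number of weights \cite{Baum,Bubeck}; see also \cite{Yun,Vershynin,Rajput}. Upper bounds come from counting sign patterns \cite{MD,Bartlett}. For \(W=o(d)\) and two labels, \cite[Theorem 7]{Bartlett} gives \(N\le(L+o(1))Wd\log_2W\). This leaves open both the order of the capacity for random data and its dependence on the depth. The latter question is also raised in the statistical physics literature \cite{NO}.

We answer both questions for Gaussian inputs. Theorem \ref{thm:main} shows that, for fixed \(L,C\ge2\) and \(1\ll W\ll d\), the capacity is
\begin{equation}\label{eq:capacity}
(1+o(1))N_*,\qquad N_*:=\Bigl(L-\frac23\Bigr)\frac{Wd\log W}{\log C}.
\end{equation}
Thus the first hidden layer contributes \(\frac13\log_2W\) bits per weight, and each further layer contributes \(\log_2W\) bits per weight. To our knowledge, neither half of \eqref{eq:capacity} was known.

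The construction groups the first layer into triples of nearly parallel neurons and feeds their sum into a rapidly oscillating periodic function, computed as in \cite{Telgarsky,Bartlett}. The weights are found by combining a second moment estimate with concentration, a device due to Frieze \cite{Frieze}.

The harder part is to show that no other first layer does better. Theorem \ref{thm:per} says that, after a linear rescaling of the normals with determinant about \(W^{-W/3}\), every second-layer neuron has a boundary of polylogarithmic Gaussian surface area. No independence, conditioning or boundedness of the weights is assumed. Gaussian surface area was introduced as a complexity measure in learning theory in \cite{KOS}. Our proof uses normalizations in the spirit of Barthe, Forster and Tyler \cite{Barthe,Forster,Tyler}, a continuous form of the bound on the total influence of a monotone function (see \cite{GL}), and the theorem of Park and Pham \cite{PP}.

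Section \ref{sec:main} states the theorem and gives the construction. Section \ref{sec:opt} proves optimality, and Section \ref{sec:conc} lists open problems. We write \([n]=\{1,\dots,n\}\), \(|\cdot|\) for the Euclidean norm, and \(\|\cdot\|\), \(\|\cdot\|_F\) for the operator and Frobenius norms. In any dimension, \(\gamma\) is the standard Gaussian measure and \(\varphi\) is its density. Throughout,
\[
\lambda:=\log W,
\]
and \(W\) is sufficiently large. Implied constants may depend on the fixed parameters, such as \(L,C,\epsilon\), and \(\tO(\cdot)\) also hides powers of \(\lambda\). A quantity is \emph{negligible} if it is \(e^{-\Omega(\lambda^2)}\).

\section{Main result}\label{sec:main}

Let \(\sigma(t)=\max\{t,0\}\), acting coordinatewise. The class \(\NN(W,L)\) consists of the real-valued functions \(A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0\), where the \(A_\ell\) are affine and each of the \(L\) hidden layers has at most \(W\) neurons.

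\begin{theorem}\label{thm:main}
Fix integers \(L,C\ge2\) and \(\epsilon_0\in(0,1)\). Let \(W\to\infty\) and \(d/W\to\infty\), and let \(x_1,\dots,x_N\) be independent standard Gaussian vectors in \(\R^d\). The following statements hold with probability tending to one.
\begin{enumerate}
\item[(1)] If \(N\le(1-\epsilon_0)N_*\), then for every \(y\in[C]^N\) there is \(f\in\NN(W,L)\) with \(f(x_i)=y_i\) for all \(i\).
\item[(2)] If \(N\ge(1+\epsilon_0)N_*\), then only a fraction \(e^{-\Omega(N_*)}\) of the vectors \(y\in[C]^N\) admit \(f\in\NN(W,L)\) with \(|f(x_i)-y_i|<1/2\) for all \(i\).
\end{enumerate}
\end{theorem}

In particular, fitting all labelings and fitting a random labeling have the same threshold. For \(d\ll N\ll d^2\log d\), the smallest width that suffices for either task is
\[
(1+o(1))\frac{N\log C}{(L-\frac23)\,d\log(N/d)} .
\]
We prove part (1) in this section and part (2) in Section \ref{sec:opt}.

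\subsection{Constructive proof}

We may take \(N=\lfloor(1-\epsilon_0)N_*\rfloor\). Fix \(\epsilon>0\), small in terms of \(\epsilon_0\), and put
\[
T=\lfloor(1-\epsilon)W/3\rfloor,\qquad \omega=W^{-1+\epsilon},\qquad K=W^{L-1-3\epsilon},\qquad D=\lceil\lambda^5\rceil .
\]
Split the input as \(x=(x',t_1,\dots,t_T,g_1,\dots,g_D)\), where \(x'\) has dimension \(d'=(1-o(1))d\). Let \(\psi\) be the \(1\)-periodic function equal to \(y\) on \([\frac{y-1}C,\frac yC)\) for \(y\in[C]\). The first layer will compute a scalar phase, and the other layers will apply \(\psi\) to it.

\textbf{Step 1: The first layer.} Let \(\theta=(u_j,v_j,w_j)_{j\le T}\) consist of independent uniform points of the ball of radius \(\lambda^{-2}\) in \(\R^{d'}\). Define
\begin{gather*}
z_{j1}=\frac{t_j+u_j\cdot x'}{\omega},\qquad z_{j3}=z_{j1}-2+v_j\cdot x',\qquad z_{j2}=\frac{z_{j1}+z_{j3}-W^{-1/2}w_j\cdot x'}2,\\
G_j=\sigma(z_{j1})-2\sigma(z_{j2})+\sigma(z_{j3}),\qquad G_\theta=\sum_{j\le T}G_j .
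\end{gather*}
Outside an event of negligible probability, all the inner products with \(x'\) have modulus at most \(1/\lambda\). In that case \(|G_j|\le2\), and \(G_j\) equals \(0\) for \(z_{j1}\le0\), equals \(z_{j1}\) for \(0\le z_{j1}\le\frac12\), and equals \(W^{-1/2}w_j\cdot x'\) for \(z_{j1}\ge3\). The expected number of \(j\) with \(0\le z_{j1}\le3\) is \(O(W^\epsilon)\). The sum \(W^{-1/2}\sum_j(w_j\cdot x')\one_{z_{j1}\ge3}\) has second moment \(O(1)\), because the \(w_j\) are independent and symmetric. Hence
\begin{equation}\label{eq:range}
\Prb_{\theta,x}\bigl(|G_\theta(x)|>W^{2\epsilon}\bigr)=O(W^{-\epsilon}).
\end{equation}

Let \(\dZ{s}\) be the distance from \(s\) to the integers, and let \(\chi(s)=C\max\{1-C\dZ{s},0\}\). For \(U\) uniform on \([0,1)\) and any \(y\in[C]\),
\begin{equation}\label{eq:chi}
C^2\,\Prb\bigl(\psi(s+U)=\psi(s'+U)=y\bigr)=\chi(s-s').
\end{equation}
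The next lemma, proved in Section \ref{sec:decor}, says that almost all pairs of parameters give nearly independent labels.

\begin{lemma}\label{lem:decor}
Let \(\theta'\) be an independent copy of \(\theta\). With probability at least \(1-C^{-N}\),
\[
\E_x\,\chi\bigl(KG_\theta(x)-KG_{\theta'}(x)\bigr)\le1+\lambda^{-7}.
\]
\end{lemma}

\textbf{Step 2: Fitting most of the labels.} Put
\[
Q=\E_{\theta,\theta'}\prod_{i\le N}\chi\bigl(KG_\theta(x_i)-KG_{\theta'}(x_i)\bigr).
\]
Since \(0\le\chi\le C\), the lemma gives \(\E Q\le1+e^{N/\lambda^7}\). Let \(\Theta\) be the set of \(\theta\) for which \(|G_\theta(x_i)|>W^{2\epsilon}\) holds for at most \(N/\lambda^2\) samples. By \eqref{eq:range} and Markov's inequality, with probability tending to one we have \(Q\le e^{N/\lambda^6}\) and \(\Prb_\theta(\Theta)\ge\frac12\). These events do not involve the coordinates \(g_1,\dots,g_D\). We fix all other coordinates of the samples so that they hold.

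Fix \(y\in[C]^N\). For \(U\in[0,1)^N\), let \(\mathcal E(U)\) be the minimum over \(\theta\in\Theta\) of the number of \(i\) with \(\psi(KG_\theta(x_i)+U_i)\ne y_i\). Let \(U\) be uniform and
\[
Z=C^N\,\Prb_\theta\bigl(\theta\in\Theta\text{ and }\psi(KG_\theta(x_i)+U_i)=y_i\text{ for all }i\bigr).
\]
Then \(\E Z\ge\frac12\), and \(\E Z^2\le Q\) by \eqref{eq:chi}. Therefore \(\Prb(\mathcal E=0)\ge\frac14e^{-N/\lambda^6}\). Changing one \(U_i\) changes \(\mathcal E\) by at most one. The lower tail of the bounded differences inequality now gives \(\E\mathcal E\le N/\lambda^3\), and its upper tail gives
\[
\Prb(\mathcal E>N/\lambda^2)\le e^{-N/\lambda^4}.
\]

For each \(l\le D\) we try \(U_i=\lambda g_l(x_i)\bmod1\). This variable has density at most \(1+1/W\), so the trial fails with probability at most \(e^{-N/(2\lambda^4)}\). The trials are independent and \(C^Ne^{-DN/(2\lambda^4)}\to0\). Moreover, with probability tending to one, each \(l\) has at most \(N/\lambda^2\) samples with \(|g_l(x_i)|>W^\epsilon\). We conclude that, with probability tending to one, \emph{every} \(y\) admits \(\theta\) and \(l\) such that the phase \(\Phi=KG_\theta+\lambda g_l\) satisfies
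\begin{equation}\label{eq:phase}
\psi(\Phi(x_i))=y_i,\qquad |\Phi(x_i)|\le2W^{L-1-\epsilon}
\end{equation}
for all but \(3N/\lambda^2\) samples.

\textbf{Step 3: Correction and the remaining layers.} For points in general position, four first-layer neurons can produce arbitrary values at \(d\) chosen samples and zero at all others \cite[proof of Proposition 4]{Bubeck}. Adding \(O(N/(d\lambda^2))=o(W)\) neurons to \(\Phi\), we obtain \eqref{eq:phase} for all \(i\). The first layer then has \(3T+2+o(W)\le W\) neurons.

Let \(B=\lfloor W/(4C)\rfloor\). After adding an integer to \(\Phi\), its values at the samples lie in \([0,B^{L-1})\). On a finite subset of \(\R\), one layer computes a step function exactly with two neurons per jump. So one layer reduces a number in \([0,B^{k+1})\) modulo \(B^k\), and layers \(2,\dots,L-1\) reduce the phase modulo \(B\). Layer \(L\) evaluates \(\psi\), which has fewer than \(CB\) jumps inside \([0,B)\). This proves Theorem \ref{thm:main}(1).\qed

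\subsection{Proof of Lemma \ref{lem:decor}}\label{sec:decor}

We write \(\Delta\) for the difference between a quantity at \(\theta\) and at \(\theta'\). Call \(\theta,\theta'\) \emph{close} if each of the inequalities
\begin{equation}\label{eq:close}
|\Delta u_j|\le\omega/K,\qquad |\Delta u_j/\omega+\Delta v_j|\le1/K,\qquad |\Delta w_j|\le W^\epsilon/K
\end{equation}
holds for all but at most \(\epsilon T\) indices \(j\). Each parameter vector lies in a given ball of radius \(r\) with probability at most \((\lambda^2r)^{d'}\). Exposing the \(u_j\) before the \(v_j\), we get, for small \(\epsilon\),
\[
\Prb(\text{close})\le8^T\bigl(\lambda^6W^{-(3L-2)+11\epsilon}\bigr)^{(1-\epsilon)Td'}\le C^{-N}.
\]

Fix a pair that is not close, and write \(e(s)=e^{2\pi\mathrm{i}s}\). The function \(\chi\) has mean one and Fourier coefficients \(O(\nu^{-2})\). It therefore suffices to prove
\begin{equation}\label{eq:fourier}
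|\E_x\,e(\nu K\Delta G_\theta)|=O(\lambda^{-8})\qquad\text{for all integers }\nu\ge1 .
\end{equation}
Condition on an \(x'\) whose inner products with the parameter vectors have modulus at most \(1/\lambda\). The variables \(\Delta G_j\) are now independent, since each depends only on \(t_j\). We claim that \(\delta_j:=1-|\E_{t_j}e(\nu K\Delta G_j)|^2\) satisfies
\begin{equation}\label{eq:deficit}
\delta_j\gtrsim\omega\dZ{\nu K\Delta z_{j1}}^2+\omega\dZ{\nu K\Delta z_{j3}}^2+\dZ{\nu KW^{-1/2}\Delta w_j\cdot x'}^2 .
\end{equation}
Indeed, \(\delta_j\gtrsim\E\dZ{\nu K(\Delta G_j(t)-\Delta G_j(t'))}^2\) for independent standard Gaussians \(t,t'\). The event \(\{t\ge1,\ t'\le-1\}\) gives the third term. For the first term, assume by symmetry that \(a=\Delta z_{j1}\ge0\); this number does not depend on \(t_j\). On \(0\le z_{j1}\le\frac12\) we have \(\Delta G_j=\min\{z_{j1},a\}\), and \(z_{j1}\) has density \(\gtrsim\omega\) there. Take \(t'\le-1\) and note that
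\[
\int_0^{1/2}\dZ{\nu K\min\{z,a\}}^2\,dz\gtrsim\dZ{\nu Ka}^2 .
\]
For \(a\le\frac14\) this follows from the constant part of the integrand, and otherwise from its oscillation on \([0,\frac14]\). The second term is obtained in the same way with \(t'\ge1\) and \(-z_{j3}\) in place of \(z_{j1}\), using
\[
G_j=W^{-1/2}w_j\cdot x'+\sigma(-z_{j1})-2\sigma(-z_{j2})+\sigma(-z_{j3}).
\]

One of the inequalities \eqref{eq:close} fails for more than \(\epsilon T\) indices. For these indices, the corresponding argument of \(\dZ{\cdot}\) in \eqref{eq:deficit} is a Gaussian function of \(x'\) with standard deviation at least \(s\). Here \(s=1\) in the first two cases and \(s=W^{\epsilon-1/2}\) in the third. Such a variable is within \(\lambda^{-8}s\) of an integer with probability \(O(\lambda^{-8})\). By Markov's inequality, outside an event of probability \(O(\lambda^{-8})\) this happens for at most half of these indices. Then \(\sum_j\delta_j\gtrsim W^\epsilon\lambda^{-16}\), and \(\prod_j(1-\delta_j)^{1/2}\) is negligible. This proves \eqref{eq:fourier}.\qed

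\section{Optimality}\label{sec:opt}

Let \(A\) be a finite union of polyhedra, with essential boundary \(\partial A\) and inner unit normal \(\mathbf n\). For a matrix \(S\), define the surface integrals
\[
\Per_S(A)=\int_{\partial A}|S^\top\mathbf n|\,\varphi,\qquad \Per(A)=\Per_I(A).
\]
Up to a constant factor, \(\Per_S(A)\) is the rate at which a small perturbation with covariance proportional to \(SS^\top\) carries a Gaussian point across \(\partial A\). It is lower semicontinuous under convergence in measure. Let \(\|S\|\le1\) and \(x_0\sim N(0,I-SS^\top)\). The coarea formula, applied to each face, gives for any matrix \(T\)
\begin{equation}\label{eq:disint}
\Per_{ST}(A)=\E_{x_0}\Per_T\{y:x_0+Sy\in A\}.
\end{equation}

\begin{theorem}\label{thm:per}
Fix a small \(\epsilon>0\). For any affine functions \(z_1,\dots,z_W\) on \(\R^W\) there is a square matrix \(S\) with
\[
\|S\|\le1,\qquad|\det S|\ge W^{-(1/3+3\epsilon)W},
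\]
such that \(\Per_S\{F>0\}=\tO(1)\) for all functions \(F=z_0+\sum_ja_j\sigma(z_j)\) with \(z_0\) affine and \(a_j\in\R\). The implied constant depends only on \(\epsilon\).
\end{theorem}

We first derive the capacity bound from this theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
The fraction of realizable labelings does not increase when samples are added, so let \(N=\lceil(1+\epsilon_0)N_*\rceil\). The \emph{classifier} of \(f\) is \(1+\sum_{r\in[C-1]}\one_{f>r+1/2}\). Write \(f(x)=g(V^\top x)\), where \(V\in\R^{d\times W}\) has orthonormal columns and \(g\) is a network on \(\R^W\). Let \(S\) be the matrix of Theorem \ref{thm:per} for the first layer of \(g\). Only \(SS^\top\) matters, so after a rotation of \(\R^W\) we may take \(S\) positive and diagonal. Rounding its entries down to powers of two costs a factor at most \(2^W\) in the determinant and leaves \(W^{O(W)}\) possible matrices.

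\smallskip\noindent\textbf{(i) The surface area of a deep network.}
Let \(\Sigma_\ell\) be the union of the surfaces \(\partial\{F>0\}\) over all preactivations \(F\) in the first \(\ell\) layers, and let \(\mu_\ell=\int_{\Sigma_\ell}|S^\top\mathbf n|\varphi\). Theorem \ref{thm:per} gives \(\mu_2=\tO(W)\).

On a generic line, a preactivation \(F\) of layer \(\ell+1\) is affine between consecutive points of \(\Sigma_\ell\). The one-dimensional Gaussian density is unimodal. So its sum over the points of \(\partial\{F>0\}\) is at most \(\varphi(0)\) plus twice its sum over the points of \(\Sigma_\ell\). Integrate over the lines parallel to \(S\xi\) with weight \(|S\xi|\), and average over a standard Gaussian \(\xi\). This gives \(\Per_S\{F>0\}\le2\mu_\ell+O(\sqrt W)\). By induction \(\mu_L=\tO(W^{L-1})\), and so
\begin{equation}\label{eq:deep}
\Per_S\{g>r+\tfrac12\}=\tO(W^{L-1}),\qquad r\in[C-1].
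\end{equation}

\smallskip\noindent\textbf{(ii) A net of classifiers.}
Let \(\eta=W^{-(L-1)-\epsilon}\). By volume comparison, the set \(\{V:\|V\|\le1\}\) has an \(\eta\)-net of size at most \((3/\eta)^{Wd}(\det S)^{-d}\) in the norm \(X\mapsto\|XS^{-1}\|\). Let \(\widetilde V=V+\eta XS\), with \(\|X\|\le1\), be a point of this net. Its column space is that of \(\widetilde V(V^\top\widetilde V)^{-1}=V+E'\), where
\[
E'=\eta(I-VV^\top)X(I+\eta SV^\top X)^{-1}S .
\]
Let \(E\) be obtained from \(E'\) by applying \(\arctan\) to its singular values. Then \(E^\top V=0\) and \(|Ev|\le2\eta|Sv|\) for all \(v\). With \(\Omega=EV^\top-VE^\top\), the rotation \(e^\Omega\) maps the column space of \(V\) onto that of \(\widetilde V\).

The flow \(e^{-t\Omega}\) preserves \(\gamma\). Its speed in a normal direction \(V\mathbf n\) is \(|E\mathbf n\cdot x|\), and \(E^\top x\) is independent of \(V^\top x\). By \eqref{eq:deep}, the expected number of label changes along \((e^{-t\Omega}x)_{0\le t\le1}\) is \(\tO(\eta W^{L-1})=o(1)\). So the classifiers of \(f\) and \(f\circ e^{-\Omega}\) differ on a set of measure \(o(1)\).

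The first-layer weights of \(f\circ e^{-\Omega}\) lie in the column space of \(\widetilde V\). Networks with this property have VC dimension \(O(W^2\log W)=o(Wd\log W)\) \cite{Bartlett}. We apply Haussler's packing bound \cite{Haussler} to them, for each \(S\) and \(\widetilde V\). For every fixed \(\tau>0\) we obtain a set \(\mathcal M\) of classifiers such that
\[
\log|\mathcal M|\le(L-\tfrac23+5\epsilon)Wd\log W
\]
and every classifier differs from a member of \(\mathcal M\) on a set of measure at most \(\tau\).

\smallskip\noindent\textbf{(iii) Counting labelings.}
We claim that, for small fixed \(\tau\) and with probability tending to one, any two classifiers that differ on measure at most \(\tau\) differ on at most \(\epsilon N\) samples. Extend the sample to \(N'=\lfloor N/\tau\rfloor\) independent points. If a violating pair exists, then with conditional probability at least \(\frac12\) it differs on at most \(3N\) of the \(N'\) points. By \cite[Theorem 7]{Bartlett}, these points carry only \(e^{O(N)}\) disagreement sets, with an implied constant independent of \(\tau\) once \(W\) is large. A fixed set of at most \(3N\) points meets a random \(N\)-element subset in more than \(\epsilon N\) points with probability at most \(2^N(3N/N')^{\epsilon N}\). A union bound proves the claim.

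Consequently at most \(|\mathcal M|\binom N{\lceil\epsilon N\rceil}C^{\lceil\epsilon N\rceil}\) labelings are realized. This is \(C^Ne^{-\Omega(N)}\) when \(\epsilon\) is small in terms of \(\epsilon_0\).
\end{proof}

\subsection{Proof of Theorem \ref{thm:per}}

Three nearly parallel neurons can form a thin bump, which has much surface area. The next proposition treats layers without such triples. Isolated neurons then cost almost nothing, and \(n\) nearly parallel pairs cost at most \(n^{2/3}\). Its proof is in Section \ref{sec:prop}.

\begin{proposition}\label{prop:key}
Fix \(\epsilon>0\) and \(\Lambda\ge1\). Let \(F(y)=z_0(y)+\sum_{j\le W}a_j\sigma(w_j\cdot y+b_j)\) on \(\R^W\), with \(z_0\) affine and \(|w_j|=1\). Let \(T\) have at most \(W\) columns and \(\|T\|\le1\). Put
\[
s_j=|T^\top w_j|,\qquad p_j=s_j\varphi(b_j),\qquad r_j=T^\top w_j/s_j\quad(\text{if }s_j>0).
\]
Divide the neurons into \emph{regular} and \emph{exceptional} ones, where regular neurons have \(s_j>0\) and \(|b_j|\le\lambda\). Two regular neurons form a \emph{pair} if \(\min_\pm|w_j\pm w_l|\le\lambda^{-10}\min\{s_j,s_l\}\). Assume:
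\begin{enumerate}
\item[(1)] \(\sum w_jw_j^\top\preceq(3-\epsilon)I\) and \(\sum r_jr_j^\top\preceq\Lambda I\), with sums over the regular neurons (so the pairs are disjoint);
\item[(2)] each pair has a designated \emph{leader}, and \(\sum r_ir_i^\top\preceq\frac32I\), with the sum over the leaders.
\end{enumerate}
Let \(m\) and \(n\) be the sums of \(p_j\) over the exceptional and the paired neurons, respectively. Then
\[
\Per_T\{F>0\}=\tO\bigl(1+m+\sqrt{mn}+n^{2/3}\bigr).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:per}]
Consider a potential \(\Psi(T)=\sum_lc_l\log(1+|T^\top q_l|^2)\) with \(c_l>0\). To \emph{balance} \(T\) means to replace it by \(TB\), where the square matrix \(B\) minimizes \(\Psi(TB)-2\log|\det B|\) subject to \(\|B\|\le1\). Compare \(B\) with \(I\), and with \(B(I-tuu^\top)\) for small \(t>0\). With \(\hat q_l=(TB)^\top q_l\), this gives
\begin{equation}\label{eq:balance}
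-2\log|\det B|\le\Psi(T)-\Psi(TB),\qquad \sum_lc_l\frac{\hat q_l\hat q_l^\top}{1+|\hat q_l|^2}\preceq I .
\end{equation}

\smallskip\noindent\textbf{(i) Removing triples.}
We may assume \(|\nabla z_j|=1\). Let \(R=\lambda W\), and obtain \(S_1\) by balancing \(I\) for
\[
\Psi_1(S)=(\tfrac13+\epsilon)\sum_j\log(1+R^2|S^\top\nabla z_j|^2).
\]
Put \(\ell_j=|S_1^\top\nabla z_j|\) and \(w_j=S_1^\top\nabla z_j/\ell_j\). By \eqref{eq:balance}, \(\sum_{\ell_j\ge1/W}w_jw_j^\top\preceq(3-\epsilon)I\). For \(x_0\) as in \eqref{eq:disint} we have \(z_j(x_0+S_1y)=\ell_j(w_j\cdot y+b_j)\), where \(b_j=z_j(x_0)/\ell_j\). Since \(z_j\) has density at most one under \(\gamma\),
\begin{equation}\label{eq:bias}
\E\varphi(b_j)\le\ell_j,\qquad\Prb(|b_j|\le\lambda)\lesssim\lambda\ell_j .
\end{equation}

Call two neurons with \(\ell_j,\ell_l\ge1/W\) \emph{twins} if \(\min_\pm|w_j\pm w_l|\le\lambda^{-10}\). A neuron has at most one twin. Of two twins, one with the smaller value of \(\ell\) is their leader. Define
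\[
\Psi_2(T)=(\tfrac23+2\epsilon)\sum_{\text{leaders }i}\log(1+R^2\ell_i^2|T^\top w_i|^2)+\epsilon\sum_j\log(1+R^2|T^\top w_j|^2).
\]
Then \(\Psi_2(I)\le\Psi_1(S_1)+\epsilon W\log(1+R^2)\).

Let \(T\) be a contraction that has been balanced for \(\Psi_2\), and suppose that \(\ell_is_i\le t\) for all leaders. Given \(x_0\), declare \(j\) exceptional if \(\ell_j<1/W\), \(s_j<1/W\) or \(|b_j|>\lambda\). Every pair among the other neurons consists of twins. Declare both of its members exceptional as well if its leader has \(\ell_is_i<1/W\). By \eqref{eq:balance}, the hypotheses of Proposition \ref{prop:key} hold with \(\Lambda=2/\epsilon\). The two values of \(s_j\) in a pair are comparable, so \eqref{eq:bias} gives \(\E m=\tO(1)\) and \(\E n=\tO(Wt)\). The bound in the proposition is concave in \((m,n)\). Hence \eqref{eq:disint} yields
\begin{equation}\label{eq:level}
\Per_{S_1T}\{F>0\}=\tO\bigl((1+Wt)^{2/3}\bigr).
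\end{equation}

\smallskip\noindent\textbf{(ii) Removing pairs.}
Obtain \(T_0\) by balancing \(I\) for \(\Psi_2\), and let \(k_*=\lceil\log_2W\rceil\). For \(0\le k<k_*\), let \(E_k\) be the span of the vectors \(T_k^\top w_i\) over the leaders with \(\ell_i|T_k^\top w_i|>2^{-k-1}\). Obtain \(T_{k+1}\) by restricting \(T_k\) to \(E_k^\perp\) and balancing. Let \(E_{k_*}\) be the domain of \(T_{k_*}\). Then \eqref{eq:level} holds for \(T_k\) with \(t=2^{-k}\).

The square matrix \((T_0|_{E_0},\dots,T_{k_*}|_{E_{k_*}})\) is a product of orthogonal matrices and of the matrices \(I\oplus B_k\), where \(B_k\) is the contraction used in the \(k\)th balancing. Set \(\eta_k=(1+2^{-k}W)^{-2/3}\) and
\[
S=S_1\,\bigl(\eta_0T_0|_{E_0},\dots,\eta_{k_*}T_{k_*}|_{E_{k_*}}\bigr).
\]
Then \(\|S\|\le1\) and \(\Per_S\{F>0\}\le\sum_k\eta_k\Per_{S_1T_k}\{F>0\}=\tO(1)\).

For \(k<k_*\), the restriction to \(E_k^\perp\) annihilates the terms of at least \(\dim E_k\) leaders. It thus lowers \(\Psi_2\) by at least
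\[
\tfrac23\dim E_k\,\log(R^24^{-k-1})\ge2\dim E_k\,\log(1/\eta_k).
\]
Also \(\eta_{k_*}\ge\frac12\). Adding these decrements to those in \eqref{eq:balance}, we get
\[
-2\log|\det S|\le\Psi_1(I)-\Psi_1(S_1)+\Psi_2(I)+O(W)\le(\tfrac13+2\epsilon)W\log(1+R^2)+O(W).\qedhere
\]
\end{proof}

\subsection{Three auxiliary lemmas}

In the first two lemmas, the dimension and the number of neurons or vectors are at most \(W^2\), and \(\xi\) is a standard Gaussian vector.

\begin{lemma}\label{lem:BL}
Fix \(\Lambda\ge1\), and let \(r_j\) be unit vectors with \(\sum r_jr_j^\top\preceq\Lambda I\). Let \(\psi_j\in[-1,1]\) be a function of \(r_j\cdot\xi\).
\begin{enumerate}
\item[(a)] If all \(\psi_j\ge0\), then \(\E\prod\psi_j^{1/\Lambda}\le\prod(\E\psi_j)^{1/\Lambda}\).
\item[(b)] If all \(\psi_j\ge0\) and \(\mu=\sum\E\psi_j\), then \(\mu/2-\lambda^2\le\sum\psi_j\le2\mu+\lambda^2\), except with negligible probability.
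\item[(c)] For vectors \(|v_j|\le1\), except with negligible probability,
\[
\Bigl|\sum v_j(\psi_j-\E\psi_j)\Bigr|\le\lambda^3\Bigl(1+\Bigl(\sum|v_j|^2\E\psi_j^2\Bigr)^{1/2}\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the geometric Brascamp--Lieb inequality \cite{BL,Ball}. Applied to exponentials, it shows that the Chernoff and Bernstein bounds for independent summands remain true with the exponent divided by \(\Lambda\). This gives (b). For (c), call the vector sum \(X\) and let \(g\) be an independent standard Gaussian vector. Except with negligible probability, \(|g\cdot v_j|\le\lambda|v_j|\) for all \(j\). For such \(g\), Bernstein's bound shows that \(|g\cdot X|\) exceeds half of the stated quantity with negligible probability. Finally \(\Prb_g(|g\cdot X|\ge|X|/2)\ge\frac12\).
\end{proof}

For a fixed set \(A\) and a vector field \(V\), write \(\Flux(V)=\int_{\partial A}V\cdot\mathbf n\,\varphi\).

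\begin{lemma}\label{lem:flux}
Let \(A=\{F>0\}\), where \(F\) is an affine function plus a linear combination of neurons.
\begin{enumerate}
\item[(a)] If \(V\) is Lipschitz, then \(|\Flux(V)|^2\le\E|V|^2+\E\|DV\|_F^2\).
\item[(b)] If \(K\subseteq K'\) are convex polyhedra and \(v\) is a vector, then \(|\Flux(v\one_K)|\lesssim|v|\gamma(K')+\Per_v(K')\).
\item[(c)] If \(V\) is constant on each cell of an arrangement of hyperplanes with unit normals \(r_j\), then \(|\Flux(V)|\lesssim\sup|V|+\sum_j\sup|r_j\cdot V|\).
\item[(d)] If the \(W^{-10}\)-neighborhood of a set \(Z\) has negligible measure, then \(\int_{Z\cap\partial A}\varphi\) is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the divergence theorem and the standard inequality \(\E(\xi\cdot V-\operatorname{div}V)^2\le\E|V|^2+\E\|DV\|_F^2\).

For (b), consider a line parallel to \(v\). Its crossings of \(\partial A\) alternate in sign, and the Gaussian density is unimodal. So their total contribution is at most twice the supremum of the density on the interval cut out by \(K'\). That supremum is at most a constant times the measure of the interval plus the density at its endpoints. Summing (b) over the cells gives (c).

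For (d), use \(1\le\sum_i|\mathbf n_i|\) and integrate over coordinate lines. A generic line meets \(\partial A\) in \(O(W^2)\) points. The density at a point is \(O(W^{10})\) times the measure of the interval of radius \(W^{-10}\) around it.
\end{proof}

The last lemma provides a metric adapted to the coefficients \(a_j\), whose sizes are arbitrary.

\begin{lemma}\label{lem:white}
Let \(r_i\) be finitely many unit vectors with \(\sum r_ir_i^\top\preceq\frac32I\), and let \(k>0\). Let \(p_j>0\) be finitely many weights, and let each \(\mathcal U_j\) be a point or a line parallel to some \(r_i\). Suppose that more than \(4k\) of the \(\mathcal U_j\) are mutually orthogonal nonzero points with \(p_j\ge\frac14\). Then there are \(0\prec M\preceq I\), \(t>0\) and \(u_j\in\mathcal U_j\) such that the vectors
\[
v_j=\sqrt t\,Mu_j,\qquad\tilde v_j=\frac{v_j}{\sqrt{1+|v_j|^2}},\qquad\rho_i=\frac{Mr_i}{|Mr_i|}
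\]
satisfy \(v_j\perp\rho_i\) whenever \(\mathcal U_j\) is a line parallel to \(r_i\), and
\begin{gather}
\sum p_j\tilde v_j\tilde v_j^\top\preceq I,\qquad\sum p_j|\tilde v_j|^2=k,\label{eq:white1}\\
\sum\rho_i\rho_i^\top\preceq3I,\qquad\tr(I-M^2)\le2k,\qquad\sum|\rho_i-r_i|^2\le12k.\label{eq:white2}
\end{gather}
\end{lemma}

\begin{proof}
Minimize the following continuous function over \(A\succ0\) and \(t>0\):
\[
\tr A-\log\det A+\frac13\sum_i\bigl(\log r_i^\top Ar_i-r_i^\top Ar_i\bigr)+\sum_jp_j\min_{u\in\mathcal U_j}\log(1+tu^\top Au)-k\log t .
\]
Let \(a\) be the trace of the negative part of \(\log A\). For unit \(u\) we have \(\log u^\top Au\ge u^\top(\log A)u\). So the term containing the first sum is at least \(-\frac12a-\frac12\tr A\). The second sum is nonnegative. The orthogonal points show that it is also at least \(k'\log t-\frac14a-\text{const}\) for some \(k'>k\). Hence a minimizer exists.

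Let \(M=A^{1/2}\), and let \(u_j\) attain the inner minima, which gives the stated orthogonality. Differentiating in \(t\) and in \(A\), with the \(u_j\) fixed, gives \(\sum p_j|\tilde v_j|^2=k\) and
\begin{equation}\label{eq:stat}
I=M^2+\frac13\sum_i(1-|Mr_i|^2)\rho_i\rho_i^\top+\sum_jp_j\tilde v_j\tilde v_j^\top .
\end{equation}
Since \(\frac13\sum|Mr_i|^2\rho_i\rho_i^\top\preceq\frac12M^2\), the two matrix inequalities follow. If \(\mu=\|M\|^2>1\), then \eqref{eq:stat} gives \(\mu-1\le(1-1/\mu)\mu/2\), which is impossible. Taking traces in \eqref{eq:stat} gives \(\tr(I-M^2)\le k+\frac12\tr(I-M^2)\). Finally, \(\sum|\rho_i-r_i|^2\le4\sum|(I-M)r_i|^2\le6\tr(I-M^2)\).
\end{proof}

We also use two published results about a random subset \(X\) of a set of size at most \(W\), in which each element is included independently with probability \(q\). By \cite[Theorem 1.1]{Tropp}, a symmetric matrix \(E\) with zero diagonal and columns \(E_i\) satisfies
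\begin{equation}\label{eq:tropp}
\E\|E_{XX}\|\lesssim\lambda\max|E_{il}|+\sqrt{q\lambda}\max|E_i|+q\|E\| .
\end{equation}
By the Park--Pham theorem \cite{PP}, if \(\mathcal F\) is an increasing family with \(\Prb(X\in\mathcal F)\le\frac12\), then there is a family \(\mathcal G\) such that every member of \(\mathcal F\) contains a member of \(\mathcal G\), and
\begin{equation}\label{eq:PP}
\sum_{G\in\mathcal G}(cq/\lambda)^{|G|}\le\tfrac12,
\end{equation}
where \(c>0\) is an absolute constant.

\subsection{Proof of Proposition \ref{prop:key}}\label{sec:prop}

We localize to small Gaussian windows. In most windows we construct a vector field with small flux and with \(V\cdot\mathbf n\ge1\) on nearly all of the boundary.

Using \(\sigma(z)=z+\sigma(-z)\), orient the two members of each pair in the same way. Denote the partner of a leader \(i\) by \(i'\), so that \(|r_i-r_{i'}|\le2\lambda^{-10}\). Next, append \(\lceil\lambda^{31}W\rceil\) new coordinates \(y_l\), on which \(T\) acts as the identity, and add \(-\eta\sum_l\sigma(y_l)\) to \(F\). The new neurons are regular and unpaired, and they serve only to meet the hypothesis of Lemma \ref{lem:white}. By lower semicontinuity, it suffices to prove the bound uniformly in \(\eta>0\).

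\smallskip\noindent\textbf{(i) Reduction to windows.}
Let \(h\) run through \(h_0,h_0/2,\dots,h_1\), where \(h_0=\lambda^{-40}(1+n)^{-1/3}\) and \(h_1\) is the first term that is at most \(1/W\). Let \(y_h\sim N(0,I-h^2TT^\top)\), coupled through independent increments. The \emph{window} at \(y_h\) is the function
\[
F_h(\xi)=F(y_h+hT\xi)=\text{affine}+\sum_{s_j>0}a_jhs_j\,\sigma(z_j),\qquad z_j=r_j\cdot\xi+\zeta_j,\quad\zeta_j=\frac{w_j\cdot y_h+b_j}{hs_j}.
\]
By \eqref{eq:disint}, \(X_h=h^{-1}\Per\{F_h>0\}\) is a martingale as \(h\) decreases, with mean \(\Per_T\{F>0\}\).

Call \(j\) \emph{near} if \(|\zeta_j|\le\lambda\). Let \(J\) be the set of leaders of pairs with a near member. Call \(i\in J\) \emph{undecided} if \(r_i\ne r_{i'}\) and \(|\zeta_i-\zeta_{i'}|\le\lambda|r_i-r_{i'}|\), and let \(U_h\) be the number of undecided leaders. We will define a \emph{good} event, depending on \(y_h\), and prove
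\begin{gather}
\Prb(y_h\text{ is not good})=\tO(h+mh+nh^3),\qquad\E U_h=\tO(nh^2),\label{eq:bad}\\
\Per\{F_h>0\}=\tO(1+\sqrt{nh}+U_h)\quad\text{if }y_h\text{ is good}.\label{eq:good}
\end{gather}

Assume these bounds. Stop the martingale at the first good scale, or at \(h_1\) if there is none. Stopping at a good scale \(h\) contributes
\[
\tO\bigl(\pi_h(h^{-1}+\sqrt{n/h})+nh\bigr),\qquad\text{where }\pi_{h_0}=1\text{ and }\pi_h=\min\{1,h+mh+nh^3\}\text{ for }h<h_0 .
\]
Since \(h\le(1+n)^{-1/3}\) and \(\min\{1,mh\}\le\sqrt{mh}\), each of these \(O(\lambda)\) terms is \(\tO(1+m+\sqrt{mn}+n^{2/3})\).

In any window, Lemma \ref{lem:flux}(c),(d), applied to the unit normal field, gives \(\Per\{F_h>0\}\lesssim1+\#\{\text{near neurons}\}\). At scale \(h_1\), the expected number of near exceptional neurons is \(\tO((1+m)h_1)\). By Lemma \ref{lem:BL}(b), there are \(\tO(1)\) near regular neurons, except with negligible probability. So by \eqref{eq:bad} the case with no good scale contributes \(\tO(1+m)\). It remains to prove \eqref{eq:bad} and \eqref{eq:good}.

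\smallskip\noindent\textbf{(ii) The good event.}
Fix \(h\). For a regular \(j\), and a second regular neuron \(l\) that is not paired with \(j\), we have
\begin{gather}
\Prb(j\text{ near})\lesssim\lambda hp_j,\qquad\Prb(1\le\zeta_j\le2)\gtrsim hp_j,\label{eq:one}\\
\Prb(j,l\text{ near})\le\tO(h^2)\,p_j\bigl(p_l+\one_{|w_j\cdot w_l|>\lambda^{-2}}\bigr).\label{eq:two}
\end{gather}
The estimates \eqref{eq:one} are immediate from \(|b_j|\le\lambda\). If \(|w_j\cdot w_l|\le\lambda^{-2}\), the joint density factorizes up to constants in the relevant range. Otherwise, let \(\Delta=\min_\pm|w_j\pm w_l|\). The conditional density of \(w_l\cdot y_h\) is \(O(1/\Delta)\), and \(s_l\le\min\{s_j,s_l\}+\Delta\le2\lambda^{10}\Delta\). This proves \eqref{eq:two}. For each \(j\), the indicator in \eqref{eq:two} is nonzero for at most \(3\lambda^4\) indices \(l\).

Now take three neurons from distinct pairs. Each has an almost identical partner, so hypothesis (1) bounds the largest eigenvalue of their Gram matrix by \(\frac32-\frac\epsilon3\). The trace is \(3\), so the smallest eigenvalue is at least \(\frac{2\epsilon}3\). If \(j\) is one of the three, it follows that
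\begin{equation}\label{eq:three}
\Prb(\text{all three are near})\le\tO(h^3)\,p_j .
\end{equation}

The vector \(y_h\) has an independent summand distributed as \(\frac12T\xi\), and \(r_i-r_{i'}\) is almost orthogonal to both \(r_i\) and \(r_{i'}\). Hence, given either \(\zeta_i\) or \(\zeta_{i'}\), the difference \(\zeta_i-\zeta_{i'}\) has standard deviation \(\gtrsim|r_i-r_{i'}|/h\). Together with \eqref{eq:one}, this gives \(\E U_h=\tO(nh^2)\).

Apply Lemma \ref{lem:white} to the leaders, with \(k=\lambda^{30}/h\). The index \(j\) runs over the regular neurons that are not leaders. We take \(\mathcal U_j=\{a_jhs_jr_j\}\) if \(j\) is unpaired, and \(\mathcal U_j=a_jhs_jr_j+\R r_i\) if \(j=i'\). None of this depends on \(y_h\). After multiplying \(F_h\) by \(\sqrt t\), we may assume \(t=1\). Let \(\Pi\) be the projection onto the span of the eigenvectors of \(M\) with eigenvalue below \(\frac12\). By \eqref{eq:white2}, its rank is at most \(3k\).

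Let \(\mathcal A\) be the set of near regular neurons that are not leaders. We call \(y_h\) \emph{good} if the following conditions hold.
\begin{enumerate}
\item[(G1)] No exceptional neuron is near.
\item[(G2)] We have \(\sum_{j\in\mathcal A}|\tilde v_j|^2\le\lambda^{32}\) and \(\sum_{j\in\mathcal A,\,1\le\zeta_j\le2}|\tilde v_j|^2\ge\lambda^{29}\).
\item[(G3)] We have \(|J|\le\lambda^3(1+nh)\). The sum of \(|\Pi r_j|\) over the near neurons that are paired or have \(|\Pi r_j|\ge\frac12\) is at most \(\lambda^{32}(1+\sqrt{nh})\).
\item[(G4)] The following sum is at most \(\lambda^{-60}\):
\[
\sum_{j\ne l\in\mathcal A}\bigl((\tilde v_j\cdot\tilde v_l)^2+|\tilde v_j|^2(r_j\cdot r_l)^2\bigr)+\sum_{j\in\mathcal A,\,i\in J}(\tilde v_j\cdot\rho_i)^2+\sum_{i\ne l\in J}(\rho_i\cdot\rho_l-r_i\cdot r_l)^2 .
\]
\item[(G5)] The Gram matrix of \((r_i)_{i\in J}\) is at least \(\frac13I\).
\end{enumerate}

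Condition (G1) fails with probability \(\tO(mh)\) plus a negligible term. Lemma \ref{lem:BL} applies, with \(\Lambda=6\), to functions of the variables \(w_j\cdot y_h\) for regular \(j\). By \eqref{eq:one} and \eqref{eq:white1}, (G2) therefore fails with negligible probability. So does (G3), on the event (G1). Here we use that \(O(k)\) regular neurons have \(|\Pi r_j|\ge\frac12\), and that \(\sum_{j\text{ paired}}p_j|\Pi r_j|\le\sqrt{3\Lambda kn}\).

The sum in (G4) has expectation \(\tO(h^2k)=\tO(h)\). For its first three terms, this follows from \eqref{eq:two}, \eqref{eq:white1} and the bounds on \(\sum r_lr_l^\top\) and \(\sum\rho_i\rho_i^\top\). The terms with \(j=i'\), to which \eqref{eq:two} does not apply, vanish by Lemma \ref{lem:white}. For the last term, \eqref{eq:white2} shows that the Gram matrices of all the \(\rho_i\) and all the \(r_i\) differ by \(O(\sqrt k)\) in Frobenius norm. By Markov's inequality, (G4) fails with probability \(\tO(h)\).

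For (G5), join two leaders if \(|r_i\cdot r_l|>\lambda^{-2}\). This graph has degree \(O(\lambda^4)\). By \eqref{eq:three}, \(J\) contains three connected vertices with probability \(\tO(nh^3)\). Otherwise the graph induced on \(J\) is a matching, and \(|r_i\cdot r_l|\le\frac12\) on its edges by hypothesis (2).

Let \(E\) be the Gram matrix of the leaders with the diagonal and the edges set to zero. It remains to show that \(\|E_{JJ}\|\le\frac16\) except with probability \(\tO(h)\). The entries of \(E\) are at most \(\lambda^{-2}\), its columns have norm \(O(1)\), and \(\|E\|=O(\lambda^2)\). For \(q=\lambda^{-3}\), the bound \eqref{eq:tropp} is \(O(1/\lambda)\). So \eqref{eq:PP} applies to \(\mathcal F=\{X:\|E_{XX}\|>\frac16\}\) and gives \(\sum_{G\in\mathcal G}\lambda^{-5|G|}\le\frac12\). On the other hand, \eqref{eq:one} and Lemma \ref{lem:BL}(a) give \(\Prb(G\subseteq J)\le(\lambda^2h)^{\max\{1,|G|/6\}}\) for nonempty \(G\). As \(h\le\lambda^{-40}\),
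\[
\Prb(J\in\mathcal F)\le\max_{g\ge1}\lambda^{5g}(\lambda^2h)^{\max\{1,g/6\}}=\tO(h).
\]
This proves \eqref{eq:bad}.

\smallskip\noindent\textbf{(iii) The gradient in a good window.}
Fix a good \(y_h\). Split \(\mathcal A\) into the \emph{heavy} neurons \(H=\{j\in\mathcal A:|v_j|>1\}\) and the \emph{light} neurons \(Q=\mathcal A\setminus H\). By (G2), both \(|H|\) and \(\sum_Q|v_j|^2\) are at most \(2\lambda^{32}\). Put \(\rho_j=v_j/|v_j|\) for \(j\in H\).

By (G4) and (G5), the Gram matrix of \((\rho_i)_{i\in J\cup H}\) is at least \(\frac14I\). Let \(P\) be the projection onto the span of these vectors, and let \((\rho_i^*)\) be the dual basis of this span. Then \(|\sum\phi_i\rho_i^*|^2\le4\sum\phi_i^2\) for all scalars \(\phi_i\). Condition (G4) also gives
\begin{equation}\label{eq:light}
\sum_{j\in Q}|Pv_j|^2\lesssim\lambda^{-60},\qquad\sum_{j\in Q}v_jv_j^\top\preceq2I .
\end{equation}

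Below we impose on \(\xi\) polynomially many conditions, each failing with negligible probability, and we say that their consequences hold for \emph{typical} \(\xi\). We include the conditions \(|r_j\cdot\xi|\le\lambda/2\) and \(|(r_i-r_{i'})\cdot\xi|\le\lambda|r_i-r_{i'}|/2\). Thus the state \(\theta_j=\one_{z_j>0}\) of a neuron that is not near is constant on typical points, and we replace it by this constant. By Lemma \ref{lem:BL}(b), we may also require that moving \(\xi\) by at most \(W^{-10}\) changes only \(O(\lambda^2)\) of the indicators used below. All the estimates have room for such a change. So Lemma \ref{lem:flux}(d) shows that the part of the boundary on which they fail has negligible area.

By the choice of the sets \(\mathcal U_j\), for typical \(\xi\) we have
\[
\nabla F_h=\text{const}+\sum_{j\in\mathcal A}\theta_ju_j+\sum_{i\in J}(\alpha_i\theta_i+\alpha_i'\theta_{i'})r_i
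\]
with fixed scalars \(\alpha_i,\alpha_i'\). Multiplying by \(M\) gives
\begin{equation}\label{eq:decomp}
M\nabla F_h=\sum_{i\in J\cup H}\beta_i\rho_i+g+Y,\qquad Y=\sum_{j\in Q}v_j(\theta_j-\E\theta_j).
\end{equation}
Here \(g\) is a constant vector with \(Pg=0\). For \(i\in J\), the coefficient \(\beta_i\) depends only on \((\theta_i,\theta_{i'})\). For \(j\in H\), we have \(\beta_j=\text{const}+|v_j|\theta_j\). Lemma \ref{lem:BL}(c) and \eqref{eq:light} show that typically
\begin{equation}\label{eq:Y}
|Y|\le\lambda^{20},\qquad|PY|\le\lambda^{-26}.
\end{equation}

\smallskip\noindent\textbf{(iv) Three vector fields.}
We construct fields \(V_1,V_2,V_3\), bounded by a polynomial in \(W\), such that for typical \(\xi\)
\begin{alignat}{2}
\nabla F_h\cdot V_1&\ge1,&\qquad|\Flux V_1|&=\tO(1),\label{eq:V1}\\
\nabla F_h\cdot V_2&\ge|M\nabla F_h|-\tO(1+\sqrt{nh}),&\qquad|\Flux V_2|&=\tO(1+\sqrt{nh}+U_h),\label{eq:V2}\\
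\nabla F_h\cdot V_3&\ge|\Pi\nabla F_h|-\tO(1),&\qquad|\Flux V_3|&=\tO(1+\sqrt{nh}).\label{eq:V3}
\end{alignat}
We have \(|\nabla F_h|\le2|M\nabla F_h|+|\Pi\nabla F_h|\). So for a suitable \(K=\tO(1+\sqrt{nh})\), the field \(V=KV_1+2V_2+V_3\) satisfies \(\nabla F_h\cdot V\ge|\nabla F_h|\) at typical points. By lower semicontinuity, we may subtract a small generic constant from \(F_h\), so that \(\mathbf n=\nabla F_h/|\nabla F_h|\) almost everywhere on the boundary. Then \(\Per\{F_h>0\}\le\Flux(V)+o(1)\), which is \eqref{eq:good}.

\smallskip\noindent\emph{The field \(V_1\).}
By (G2), the neurons with \(1\le\zeta_j\le2\) have total weight \(\sum|\tilde v_j|^2\ge\lambda^{29}/2\) either in \(H\) or in \(Q\).

Suppose this holds in \(H\). For each such neuron, both states have probability \(\gtrsim1\), and in one of them \(|\beta_j|\ge\frac12\). Lemma \ref{lem:BL}(b) shows that typically \(\sum_H|\beta_j|\gtrsim\lambda^{29}\). Take \(V_1=M\sum_H\sgn(\beta_j)\rho_j^*\). By \eqref{eq:decomp} and \eqref{eq:Y},
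\[
\nabla F_h\cdot V_1\ge\sum_H|\beta_j|-2\sqrt{|H|}\,|PY|\ge1 .
\]
Lemma \ref{lem:flux}(c), applied to each summand, bounds the flux by \(O(|H|)\).

Suppose it holds in \(Q\). Put \(\psi_j=\min\{1,\lambda^{10}\sigma(z_j)\}\) and
\[
Z=g+(I-P)\sum_{j\in Q}v_j(\psi_j-\E\psi_j).
\]
Let \(c_j\) be the second normalized Hermite coefficient of \(\psi_j\) as a function of \(r_j\cdot\xi\). Then \(|c_j|\le1\), and \(|c_j|\gtrsim1\) when \(1\le\zeta_j\le2\). Keeping only the Hermite component of \(Z\) of degree two, we get
\[
\E|Z|^2\ge\sum_{j,l\in Q}c_jc_l\,\bigl(v_j^\top(I-P)v_l\bigr)(r_j\cdot r_l)^2\gtrsim\lambda^{29}.
\]
Here \eqref{eq:light} controls the diagonal terms and (G4) controls the others. By \eqref{eq:light} and hypothesis (1), \(Z\) is \(O(\lambda^{10})\)-Lipschitz. Gaussian concentration therefore shows that typically \(|Z|\gtrsim\lambda^{29/2}\). Since \(\E(\theta_j-\psi_j)^2\le\lambda^{-10}\), Lemma \ref{lem:BL}(c) shows that typically \(|g+(I-P)Y-Z|\lesssim\lambda^{14}\).

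Take \(V_1=MZ/\max\{1,|Z|\}\). As \(PZ=0\), \eqref{eq:decomp} gives \(\nabla F_h\cdot V_1\ge|Z|/2\ge1\). Moreover \(\|DV_1\|_F^2\lesssim\lambda^{20}\sum_Q|v_j|^2=\tO(1)\). Lemma \ref{lem:flux}(a) completes the proof of \eqref{eq:V1}.

\smallskip\noindent\emph{The field \(V_2\).}
We seek functions \(\phi_i\), \(i\in J\), with \(|\phi_i|\le7\), such that typically
\begin{equation}\label{eq:phi}
\sum_{i\in J}\phi_i\beta_i\ge\sum_{i\in J}|\beta_i| .
\end{equation}
Given these, we put
\[
V_2=M\Bigl(\sum_{i\in J}\phi_i\rho_i^*+\sum_{j\in H}\sgn(\beta_j)\rho_j^*+\frac g{|g|}\Bigr),
\]
with the convention \(0/0=0\). The inequality in \eqref{eq:V2} then follows from \eqref{eq:decomp}, \eqref{eq:Y} and (G3).

A pair has two \emph{mixed} states, with \(\theta_i\ne\theta_{i'}\), and two \emph{outer} states. The sign of \(z_i-z_{i'}\) leaves at most one mixed state possible. Let \(\varsigma_i(\xi)\) be the sign of \(\beta_i\) in that state, or zero if there is none. Unless \(i\) is undecided, \(\varsigma_i\) is constant on typical points, and we replace it by this constant.

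To the two outer states \(o\) of the pair, associate respectively the affine functions
\[
t_o=r_i\cdot\xi+\min\{\zeta_i,\zeta_{i'}\}\ \text{ (both on)},\qquad t_o=-r_i\cdot\xi-\max\{\zeta_i,\zeta_{i'}\}\ \text{ (both off)}.
\]
Let \(\beta_o\) be the value of \(\beta_i\) in the state \(o\), and let \(\kappa=\lambda^{-3}\). For typical \(\xi\), the state \(o\) holds if \(t_o\ge\kappa\) and fails if \(t_o\le-\kappa\). Put \(q_o=\Prb(t_o\ge2\kappa)\). Up to a negligible term, \(\Prb(|t_o|\le2\kappa)\le q_o/\lambda\).

Order the \(2|J|\) outer states by decreasing \(|\beta_o|\). Let \(\mathcal O\) be the shortest initial segment with \(\sum q_o\ge\lambda^3\), or the whole list if there is none. For \(o\in\mathcal O\), let \(\chi_o\) be the indicator of the state. For the other states, let \(\chi_o=\min\{1,\sigma(t_o/\kappa-1)\}\).

By Lemma \ref{lem:BL}(b), typically every initial segment longer than \(\mathcal O\) contains at least twice as many states with \(t_o\ge2\kappa\) as states with \(|t_o|\le2\kappa\). A state that holds and has \(\chi_o<1\) lies outside \(\mathcal O\) and has \(|t_o|\le2\kappa\). Summation by parts therefore gives
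\begin{equation}\label{eq:parts}
\sum_{\chi_o=1}|\beta_o|\ge2\sum_{o\text{ holds},\ \chi_o<1}|\beta_o| .
\end{equation}
Define \(\phi_i=\varsigma_i+3\sum_o\sgn(\beta_o)\chi_o\), with the sum over the two outer states of the pair. In a mixed state, \(\phi_i\beta_i=|\beta_i|\). In an outer state \(o\), we have \(\phi_i\beta_i\ge2|\beta_o|\) if \(\chi_o=1\), and \(\phi_i\beta_i\ge-|\beta_o|\) otherwise. So \eqref{eq:parts} implies \eqref{eq:phi}.

We bound the flux of \(V_2\) term by term. By Lemma \ref{lem:flux}(a), the constant and Lipschitz terms together contribute \(O(1+\sqrt{|J|}/\kappa)\). By Lemma \ref{lem:flux}(c), each undecided \(\varsigma_i\) and each heavy neuron contributes \(O(1)\). A state \(o\in\mathcal O\) is a convex subset of a halfspace of measure \(\Prb(t_o\ge0)\). By Lemma \ref{lem:flux}(b), it contributes \(O(\lambda q_o)\) plus a negligible term, and \(\sum_{\mathcal O}q_o\le\lambda^3+1\). This proves \eqref{eq:V2}.

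\smallskip\noindent\emph{The field \(V_3\).}
Let \(Q'\) consist of the unpaired \(j\in Q\) with \(|\Pi r_j|<\frac12\). For these neurons, \(u_j\) is parallel to \(r_j\) and \(|Mr_j|\ge\frac13\), so \(|u_j|\le3|v_j|\). Write
\[
\Pi\nabla F_h=Z'+\Pi\sum_{j\in Q'}u_j(\theta_j-\E\theta_j).
\]
By Lemma \ref{lem:BL}(c), the last term typically has norm at most \(\lambda^{20}\). The vector \(Z'\) lies in the range of \(\Pi\), and it depends only on the states of the near neurons outside \(Q'\). Take \(V_3=Z'/|Z'|\). Then \(\nabla F_h\cdot V_3\ge|\Pi\nabla F_h|-2\lambda^{20}\). By Lemma \ref{lem:flux}(c), (G3) and the bound on \(|H|\),
\[
|\Flux V_3|\lesssim1+\sum_{j\text{ near},\ j\notin Q'}|\Pi r_j|=\tO(1+\sqrt{nh}).
\]
This proves \eqref{eq:V3}, and with it Proposition \ref{prop:key}.\qed

\section{Conclusion}\label{sec:conc}

For Gaussian inputs and \(1\ll W\ll d\), a ReLU network of fixed depth \(L\ge2\) stores \((L-\frac23+o(1))\log_2W\) bits per weight. In the construction, each triple of first-layer neurons has one weight vector that is read at resolution about \(W^{-L}\) and two that are read at resolution about \(W^{-(L-1)}\). Theorem \ref{thm:per} shows that this average cannot be improved.

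Several problems are left open. First, when \(W\) is comparable to \(d\), the later layers hold a constant fraction of the weights, and our argument no longer identifies the constant. Second, we keep the depth fixed, so we do not close the logarithmic gap between the bounds of \cite{Bartlett,YY} for very deep and narrow networks. Third, the second moment argument shows that memorizing weights exist but gives no efficient way to find them. Finally, it would be interesting to know the corresponding constants for smooth activations and for non-Gaussian inputs.

\end{document}
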